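# The Sign Problem of Kernel Conditional Density Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional density operator (CDO) recovers a density from its kernel mean embedding by Tikhonov regularization. Its known error bounds do not involve the output dimension $d$, but its output is a signed function. We ask how far this function is from a probability density when $d$ is large. With a Gaussian kernel and the dimension-free rule $\alpha=N^{-\kappa}$, the expected $L_1$ error is exponentially large until the sample size $N$ reaches $((1+o(1))\kappa d\log d/\pi)^d$. This holds for every target density, provided the bandwidth is small relative to the reference domain, and the threshold is sharp. With the best bandwidth and regularization, a Gaussian target still requires $d^{(1/3+o(1))d}$ samples, whereas a kernel density estimator needs at most $d^{(1/4+o(1))d}$. The negative mass is not special to the Gaussian kernel. As the regularization vanishes, it reaches $(d/2\pi)^{d/2}$ for every isotropic kernel, up to polynomial factors, and the Laplace kernel attains this order.

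## 1 Introduction

Many tasks in machine learning require a whole predictive density. The kernel density estimator (KDE) always returns one, but deteriorates quickly with the dimension. Conditional mean embeddings (Song et al., 2009) can be estimated at dimension-free rates, but they represent a distribution only through expectations.

Schuster et al. (2020) connected the two with the *conditional density operator* (CDO). They reconstruct a density from its embedding by applying the regularized inverse of a reference covariance operator. They give an error bound and a regularization rule that are independent of the dimension, and suggest that the CDO suffers less from the curse of dimensionality than classical estimators. They also propose to sample from the output when the kernel is itself a probability density.

Sampling, however, depends on the $L_1$ error, and the inverse covariance operator does not preserve positivity. In this paper, we ask how much negative mass the reconstruction creates and how many samples are needed to cancel it. We find that the negative mass can grow faster than exponentially in the dimension, and that sampling noise retains at least a fraction of order $N^{-1/2}$ of it, whatever the target.

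Our contributions are *(i)* the sharp sample size threshold for the Gaussian kernel under the dimension-free rule, *(ii)* the sample complexity for a Gaussian target under optimal tuning, which is worse than that of a KDE, *(iii)* the least negative mass among isotropic kernels, together with an exponential lower bound for all translation-invariant kernels, and *(iv)* a corresponding lower bound for the CDO with any input kernel.

Section 2 fixes the setting. Sections 3 and 4 contain the results, Section 5 compares them with earlier work, and Section 6 concludes. Longer proofs are in the supplementary material.

## 2 Preliminaries

**Kernels and reference measures.** The output space $\mathbb Y$ is a compact subset of $\mathbb R^d$ or all of $\mathbb R^d$. The reference measure $\rho$ is Lebesgue measure on $\mathbb Y$. We write $\tilde f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$ and $\|\tilde f\|_A=\|f\|_1$. The constants $c,C>0$ are absolute unless stated otherwise.

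**Assumption 1 (Density kernel).** The output kernel is $\ell(y-y')$, where $\ell$ is a continuous, even, positive definite probability density on $\mathbb R^d$.

Then $\tilde\ell$ is nonnegative and integrable. We denote the reproducing kernel Hilbert space (RKHS) of $\ell$ by $F$. For $\operatorname{Re}w>0$, let $\gamma_w(x)=(2\pi w)^{-d/2}e^{-|x|^2/(2w)}$, and let $\gamma_0$ be the Dirac measure. The Gaussian kernel of bandwidth $h$ is $\gamma_{h^2}$.

**Density reconstruction.** The reference covariance operator acts by $C_\rho u=\ell*(u1_{\mathbb Y})$. Given i.i.d. samples $y_1,\dots,y_N$ from a density $p$ on $\mathbb Y$, the reconstruction from their mean embedding is
$$
\hat u=\frac1N\sum_{i=1}^Nu_{y_i},\qquad u_y=(C_\rho+\alpha)^{-1}\ell(\cdot-y). \tag{1}
$$
We use $C_\rho$ itself, which corresponds to infinitely many reference points. The rule in Corollary 3.4 of Schuster et al. (2020) then reads $\alpha=N^{-\kappa}$ with a fixed $\kappa\in(0,1)$. Norms of $\hat u$ and $u_y$ are taken over $\mathbb Y$.

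**Equivalent kernel.** If $\mathbb Y=\mathbb R^d$, then $u_y=r_\alpha(\cdot-y)$, where
$$
\tilde r_\alpha=m_\alpha:=\frac{\tilde\ell}{\tilde\ell+\alpha},\qquad \ell*r_\alpha+\alpha r_\alpha=\ell. \tag{2}
$$
By Wiener's lemma, $r_\alpha$ belongs to $L_1$, depends continuously on $\alpha$, and tends to zero as $\alpha\to\infty$. Define
$$
\Lambda(\alpha)=\|r_\alpha\|_1,\qquad \bar\Lambda=\limsup_{\alpha\to0}\Lambda(\alpha).
$$
Neither quantity depends on the bandwidth. The negative part of $r_\alpha$ has mass $\frac12(\Lambda(\alpha)-(1+\alpha)^{-1})$.

## 3 Density reconstruction in high dimensions

We first show that averaging over a sample reduces the variation $\Lambda(\alpha)$ by at most a factor of order $\sqrt N$. We then estimate $\Lambda(\alpha)$.

**Lemma 3.1 (Limited cancellation).** *Let $V_1,\dots,V_N$ be independent integrable random elements of $L_1$, and let $w\in\mathbb R^N$. Then*
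$$
\mathbb E\Big\|\sum_iw_iV_i\Big\|_1\ge\frac{|w|}{\sqrt8}\min_i\big(\mathbb E\|V_i\|_1-\|\mathbb EV_i\|_1\big).
$$

*Proof.* Take independent copies $V_i'$ and random signs $\epsilon_i$. Symmetrization, Khintchine's inequality with constant $2^{-1/2}$ (Szarek, 1976), and Minkowski's inequality give
$$
2\mathbb E\Big\|\sum_i w_iV_i\Big\|_1\ge\mathbb E\Big\|\sum_i\epsilon_iw_i(V_i-V_i')\Big\|_1\ge\Big(\frac12\sum_i w_i^2\,(\mathbb E\|V_i-V_i'\|_1)^2\Big)^{1/2}.
$$
Finally, $\mathbb E\|V_i-V_i'\|_1\ge\mathbb E\|V_i-\mathbb EV_i\|_1\ge \mathbb E\|V_i\|_1-\|\mathbb EV_i\|_1$. ∎

**Proposition 3.2 (Lower bound for every target).** *If $\mathbb Y=\mathbb R^d$, then*
$$
\mathbb E\|\hat u\|_1\ge\frac{\Lambda(\alpha)}{4\sqrt N}.
$$
*For general $\mathbb Y$, let $\alpha\le1$ and choose $R$ with $\int_{|x|>R}|r_\alpha|\le\alpha$. If $p$ gives mass at least $1/2$ to $\{y:B(y,2R)\subseteq\mathbb Y\}$, then $\mathbb E\|\hat u\|_1\ge(\Lambda(\alpha)-2)/(16\sqrt N)$.*

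*Proof.* Since $\|\mathbb Eu_{y_1}\|_1\le\mathbb E\|\hat u\|_1$, Lemma 3.1 gives
$$
\mathbb E\|u_{y_1}\|_1\le(1+\sqrt{8N})\,\mathbb E\|\hat u\|_1\le4\sqrt N\,\mathbb E\|\hat u\|_1.
$$
This proves the first claim. For the second, it suffices to show that $\|u_y\|_1\ge(\Lambda(\alpha)-2)/2$ whenever $B(y,2R)\subseteq\mathbb Y$.

Put $g=\operatorname{sign}(r_\alpha(\cdot-y))1_{B(y,R)}$ and $\phi=(g-r_\alpha*g)/\alpha$. By (2), $\ell*\phi=r_\alpha*g$ and $\ell*\phi+\alpha\phi=g$. The tail condition gives $|\phi|\le1$ outside $\mathbb Y$. Hence $b=\ell*(\phi1_{\mathbb Y^c})$ satisfies $|b|\le1$. Integrating $(C_\rho+\alpha)u_y=\ell(\cdot-y)$ against $\phi1_{\mathbb Y}$ yields
$$
\int_{\mathbb Y}u_y\,(g-b)=(r_\alpha*g)(y)-b(y)\ge\Lambda(\alpha)-2.
$$
The left side is at most $2\|u_y\|_1$. ∎

### 3.1 Sample complexity with the Gaussian kernel

Let $L=\log(1/\alpha)$ and $q=(1+L^2/\pi^2)^{1/2}$. For $\ell=\gamma_1$, the multiplier is $m_\alpha=(1+e^{|\xi|^2/2-L})^{-1}$, a smoothed indicator of a ball. The next result shows that its variation is roughly $q^{d/2}$.

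**Proposition 3.3 (Gaussian equivalent kernel).** *Let $\ell=\gamma_1$, $d\ge3$, $0<\alpha<1$ and $j\ge0$.*

*(a) We have $\|r_\alpha*\gamma_j\|_1\ge\frac12\alpha^jq^{d/2-1}-(1-\alpha)^{-1}$.*

*(b) If $L\ge2$ and $0<\eta\le1/2$, then*
$$
\int(r_\alpha^2*\gamma_j)^{1/2}\le Cd^2L^2e^{\eta L}\,(q^2+2j/\eta)^{d/4}.
$$

*(c) If $d$ is large enough and $L\le2d\log d$, then $\int_{|x|>d^2/2}|r_\alpha|\le\alpha$.*

For $j=0$, parts (a) and (b) bound $\Lambda(\alpha)$. Part (c) lets us treat compact domains under the following condition.

**Assumption 2 (Margin).** The density $p$ gives mass at least $1/2$ to $\{y:B(y,d^2h)\subseteq\mathbb Y\}$.

This is automatic on $\mathbb R^d$. On the unit cube, it holds for every density once $h$ is small enough.

**Theorem 3.4 (Threshold under the dimension-free rule).** *Fix $\kappa,\varepsilon\in(0,1)$. Let $\ell=\gamma_{h^2}$, $\alpha=N^{-\kappa}$ and*
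$$
N_\pm=\Big((1\pm\varepsilon)\frac\kappa\pi\,d\log d\Big)^d.
$$

*(i) There are $c,d_0>0$, depending only on $\kappa,\varepsilon$, such that for $d\ge d_0$ and all $h,\mathbb Y,p$ satisfying Assumption 2,*
$$
\mathbb E\|\hat u-p\|_1\ge e^{cd}\qquad\text{for every }2\le N\le N_-.
$$
*At $N=\lceil e^d\rceil$, the expected error is at least $(cd)^{d/2}$.*

*(ii) Let $\mathbb Y=\mathbb R^d$ and $p=\gamma_{jh^2}$, where $j\ge1/(2\kappa)$ is a fixed integer. Then*
$$
\sup_{N\ge N_+}\mathbb E\|\hat u-p\|_1\to0\qquad(d\to\infty).
$$

*(iii) In the setting of (ii), let $e^d\le N\le d^{(1-\varepsilon)d}$. With probability at least $1/65$, the clipped estimate $\hat u_+/\int\hat u_+$ has total variation distance $1-o(1)$ from $p$.*

Part (iii) shows that discarding the negative values does not repair the sampler.

The theorem is compatible with dimension-free bounds in the RKHS norm. In (ii), take $\kappa=1/4$ and $j=2$. The bias is $-\alpha r_\alpha*\ell$, and the root mean square stochastic error in $F$ is at most $\|\ell\|_F/(\alpha\sqrt N)$. Thus $\mathbb E\|\hat u-p\|_F\le2N^{-1/4}\|\ell\|_F$ in every dimension, while (i) applies to the same estimator and target.

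Tuning improves the exponent, but does not bring it down to that of a KDE.

**Theorem 3.5 (Optimal tuning).** *Let $\mathbb Y=\mathbb R^d$ and $p=\gamma_1$. Let $N^*(d)$ be the least $N$ for which (1), with some Gaussian kernel and some deterministic $\alpha>0$, satisfies $\mathbb E\|\hat u-p\|_1\le1/10$. Then*
$$
N^*(d)=d^{(1/3+o(1))d}.
$$
*A Gaussian KDE attains this accuracy with $d^{(1/4+o(1))d}$ samples.*

### 3.2 Other output kernels

A kernel can be tailored to one prescribed $\alpha$. For example, $\ell=\alpha\sum_{k\ge1}(1+\alpha)^{-k}\gamma_k$ gives $r_\alpha=\gamma_1/(1+\alpha)$. Regularization theory instead keeps the kernel and lets $\alpha\to0$, so we study $\bar\Lambda$.

**Theorem 3.6 (Isotropic kernels).** *Let $d\ge6$. Every radial kernel satisfying Assumption 1 has*
$$
\bar\Lambda\ge c\,d^{-3}\Big(\frac d{2\pi}\Big)^{d/2}.
$$
*The Laplace kernel $\ell(y)\propto e^{-|y|}$ satisfies $\Lambda(\alpha)\le Cd^3(d/2\pi)^{d/2}$ for all $\alpha>0$.*

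*More precisely, if $\ell$ is radial and $\liminf_{|\xi|\to\infty}|\xi|^D\tilde\ell(\xi)=0$ for some $D>0$, then*
$$
\bar\Lambda\ge\frac1{150\,n^{3/2}}\Big(\frac D{2\pi}\Big)^n,\qquad n=\lfloor d/2\rfloor-1. \tag{3}
$$

The lower bound thus increases with the smoothness of the kernel. Giving up isotropy helps, but the growth remains at least exponential.

**Theorem 3.7 (Translation-invariant kernels).** *Among kernels satisfying Assumption 1:*

*(i) Every kernel has $\bar\Lambda\ge e^{-1}(e/2)^{d/2}$.*

*(ii) For $d\ge3$, the kernel with $\tilde\ell(\xi)=(1+\sum_i|\xi_i|)^{-d-1}$ has $\sup_\alpha\Lambda(\alpha)\le(C\log d)^d$.*

*(iii) A kernel whose negative mass vanishes as $\alpha\to0$ exists if and only if $d\le2$.*

*Proof of (i).* The entropic uncertainty principle (Beckner, 1975) states that if $\|f\|_2=1$, the differential entropies of $|f|^2$ and $|\tilde f(2\pi\,\cdot)|^2$, when finite, sum to at least $d\log(e/2)$.

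Apply it to $f=r_\alpha/\sqrt V$, where $V=\|r_\alpha\|_2^2$. Both entropies are finite because $r_\alpha,m_\alpha\in L_1\cap L_\infty$. By Jensen's inequality, the first is at most $2\log\Lambda(\alpha)-\log V$. The second equals $\log V-2\int m_\alpha^2\log m_\alpha/\int m_\alpha^2$. Therefore
$$
\log\Lambda(\alpha)\ge\frac d2\log\frac e2+\frac{\int m_\alpha^2\log m_\alpha}{\int m_\alpha^2}.
$$
For any $\alpha_0>0$, integration in $\alpha$ gives
$$
\int_0^{\alpha_0}\!\!\int m_\alpha^2(1+\log m_\alpha)\,d\xi\,d\alpha=\int_{\tilde\ell>0}\tilde\ell\,\frac{\log(1+\alpha_0/\tilde\ell)}{1+\alpha_0/\tilde\ell}\,d\xi>0.
$$
Fubini's theorem applies since $\int_0^\infty m_\alpha^2(1+|\log m_\alpha|)\,d\alpha=2\tilde\ell$. Hence $\int m_\alpha^2\log m_\alpha>-\int m_\alpha^2$ for some $\alpha<\alpha_0$. ∎

## 4 Conditional density operators

Let $\mathbb Y=\mathbb R^d$, and let $(x_i,y_i)_{i=1}^N$ be i.i.d. pairs. At an input $x$, the empirical CDO returns $\sum_iw_i(x)u_{y_i}$. The weights come from ridge regression with the input kernel and depend only on the inputs. If $\sum_iw_i(x)\ne0$, write $\bar p(\cdot\mid x)$ for this function divided by its integral.

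The next result concerns a well-specified model, in which every conditional density lies in $F$.

**Theorem 4.1 (Conditional densities).** *Suppose that each $p(\cdot\mid x)$ is a mixture of translates of $\ell$. Then, for every input kernel and every input regularization,*
$$
\mathbb E\big[\|\bar p(\cdot\mid x)-p(\cdot\mid x)\|_1\;\big|\;x_1,\dots,x_N\big]\ge\frac{(1-\alpha)\Lambda(\alpha)-1}{\sqrt{8N}}-1.
$$
*In particular, for the Gaussian kernel and $\alpha=N^{-\kappa}$, the lower bounds of Theorem 3.4(i) hold for the CDO.*

*Proof.* Given the inputs, the functions $V_i=u_{y_i}$ are independent and have norm $\Lambda(\alpha)$. By (2),
$$
\|\mathbb EV_i\|_1\le\|r_\alpha*\ell\|_1\le1+\alpha\Lambda(\alpha).
$$
The normalized weights sum to $1+\alpha$, so their Euclidean norm is at least $N^{-1/2}$. Lemma 3.1 gives the inequality. The last assertion follows from Proposition 3.3(a) and the calculation in Section A.2. ∎

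The numerical formula of Schuster et al. (2020) contains a squared inverse of the reference Gram matrix. Up to a scalar factor and a rescaling of $\alpha$, its population version is $C_\rho(C_\rho+\alpha)^{-2}$, so that $m_\alpha^2$ replaces $m_\alpha$. Since $m_\alpha=\alpha^{-1}\int_0^\alpha m_\beta^2\,d\beta$, we have $\limsup_{\alpha\to0}\|m_\alpha^2\|_A\ge\bar\Lambda$. The lower bounds of Section 3.2 therefore also apply to that version.

## 5 Related work

Regularized estimation of Radon–Nikodym derivatives was analyzed by Kanamori et al. (2012), Que and Belkin (2013), and Nguyen et al. (2024). Germain (2026) obtains dimension-free convergence exponents for general regularization schemes, including conditional density estimators, and notes that their outputs need not be nonnegative. These works give upper bounds in Hilbert norms or at a point. Our results concern the $L_1$ error as the dimension grows and include matching lower bounds.

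Hagrass and Sriperumbudur (2026) compare regularization with bandwidth smoothing for hypothesis tests and find that both attain minimax rates in fixed dimension. Theorem 3.5 separates the two approaches for estimation in growing dimension. Biroli and Mézard (2024) study nonnegative KDEs when $\log N$ is proportional to $d$. Lower bounds of Khintchine type, as in Lemma 3.1, are classical in $L_1$ density estimation (Devroye and Györfi, 1985).

Equivalent kernels go back to Silverman (1984). Formula (2) and the oscillations of its Gaussian version appear in Sollich and Williams (2004). In fixed dimension, the large Lebesgue constants of spherical Fourier sums, and the smaller ones of polyhedral sums, are well known (Liflyand, 2006). That contrast motivates the kernel in Theorem 3.7(ii). We are not aware of earlier lower bounds on $\bar\Lambda$ that hold over all kernels and grow with $d$.

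The proof of Theorem 3.6 quantifies the smoothness of radial Fourier transforms observed by Schoenberg (1938). It combines this with a Landau–Kolmogorov inequality, obtained from M. Riesz's proof of Bernstein's inequality. Our upper bounds use the contour integrals of sectorial functional calculus (Haase, 2006).

## 6 Conclusion

Dimension-free accuracy in an RKHS does not make the reconstructed function close to a probability density. For the Gaussian kernel we determined the resulting sample size threshold, and for isotropic kernels we determined the least variation up to polynomial factors.

Our analysis uses the exact reference covariance operator. It does not cover bandwidths comparable to the size of a compact reference domain. For general translation-invariant kernels, we also leave a gap: the smallest possible $\log\bar\Lambda$ lies between orders $d$ and $d\log\log d$.

## A Supplementary material

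### A.1 Proof of Proposition 3.3

We need a representation by complex exponentials.

**Lemma A.1.** *Let $0<\theta'<\theta<\pi/2$. Suppose that $G_0$ is holomorphic near $\Sigma=\{z\ne0:|\arg z|\le\theta\}$ and is $O(\min(|z|,|z|^{-1}))$ on $\Sigma$. Then $G_0(\lambda)=\int e^{-w\lambda}\nu(dw)$ for all $\lambda>0$, where $\nu$ is a complex measure on the rays $|\arg w|=\pi/2-\theta'$ with*
$$
\|\nu\|\le\frac1{2\pi\sin(\theta-\theta')}\int_{\partial\Sigma}|G_0(z)|\frac{|dz|}{|z|}.
$$

*Proof.* Apply Cauchy's formula on $\Sigma$. For $\arg z=\pm\theta$, substitute $(\lambda-z)^{-1}=\int e^{wz}e^{-w\lambda}dw$, integrated along $\arg w=\pm(\pi/2-\theta')$. On this ray, $|e^{wz}|=e^{-|w||z|\sin(\theta-\theta')}$. Fubini's theorem gives the claim. ∎

Write $G(s)=(1+e^{s-L})^{-1}$, so that $m_\alpha(\xi)=G(|\xi|^2/2)$. The poles of $G$ are $s_k=L+(2k+1)\pi i$, $k\in\mathbb Z$, each with residue $-1$.

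**Part (a).** For $\operatorname{Re}w>0$, the function $e^{-|x|^2/(2w)}$ has modulus at most one. Integrate it against $r_\alpha*\gamma_j$, apply Parseval's identity, and pass to polar coordinates. Letting $w\to-i\tau$, where $\tau=d/(2\pi)$, gives
$$
\|r_\alpha*\gamma_j\|_1\ge\frac{\tau^{d/2}}{\Gamma(d/2)}\left|\int_0^\infty G(s)e^{-js}e^{i\tau s}s^{d/2-1}ds\right|.
$$
Move the contour to the positive imaginary axis, using rectangles with top side at height $2\pi K$, $K\in\mathbb N$. Their right and top sides contribute zero in the limit.

On the imaginary axis, $|G|\le(1-\alpha)^{-1}$. Including the prefactor, that integral contributes at most $(1-\alpha)^{-1}$.

Since $|s_0|=\pi q$, the pole $s_0$ contributes a term of modulus
$$
\frac{2(d/2e)^{d/2}}{\Gamma(d/2)}\,\alpha^jq^{d/2-1}\ge\frac2e\,\alpha^jq^{d/2-1}.
$$
Here we used that $x^xe^{-x}/\Gamma(x)$ is increasing. Relative to this term, the other poles contribute at most
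$$
\sum_{k\ge1}(2k+1)^{d/2-1}e^{-kd}\le\frac13\sum_{k\ge1}(3/e^2)^{kd/2}<\frac14.
$$
The claim follows because $\frac34\cdot\frac2e>\frac12$.

**Part (b).** Define $\tan\theta=(1-1/d)\pi/L$ and $\tan\theta'=(1-2/d)\pi/L$. Both cosines are at least $1/2$, so $\sin(\theta-\theta')\ge\pi/(4dL)$.

The sector $\Sigma$ has distance at least $\pi/(2d)$ from the poles. Hence $|1+e^{z-L}|\ge(c/d)\max(1,e^{\operatorname{Re}z-L})$ on $\Sigma$, and
$$
|e^{\eta z}G(z)|\le Cd\,e^{\eta L}e^{-(\operatorname{Re}z-L)_+/2}.
$$
The function $G_0(z)=e^{\eta z}G(z)-G(0)e^{-z}$ is uniformly bounded on the unit disc and vanishes at zero. Thus $|G_0(z)|\le C|z|$ there. The boundary integral in Lemma A.1 is therefore at most $CdLe^{\eta L}$.

Apply the lemma, solve for $G$, and invert the Fourier transform. We obtain
$$
r_\alpha=\int\gamma_w\,\nu_1(dw),\qquad\|\nu_1\|\le Cd^2L^2e^{\eta L}.
$$
On the support of $\nu_1$, we have $\operatorname{Re}w\ge\eta$ and $|w|/\operatorname{Re}w\le1/\sin\theta'\le q/(1-2/d)$.

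With $v=|w|^2/\operatorname{Re}w$, the identities $|\gamma_w|=(v/|w|)^{d/2}\gamma_v$, $\gamma_v^2=(4\pi v)^{-d/2}\gamma_{v/2}$ and $\int\gamma_a^{1/2}=(8\pi a)^{d/4}$ give
$$
\int(|\gamma_w|^2*\gamma_j)^{1/2}=\Big(\frac{|w|^2}{(\operatorname{Re}w)^2}+\frac{2j}{\operatorname{Re}w}\Big)^{d/4}. \tag{4}
$$
Minkowski's inequality and $(1-2/d)^{-d/2}\le C$ prove (b).

**Part (c).** Let $a=(2L+4)^{-1/2}$. For $|\zeta|\le a$, replacing $\xi$ by $\xi+i\zeta$ changes the argument of $G$ to
$$
s=\tfrac12(|\xi|^2-|\zeta|^2)+i\xi\cdot\zeta.
$$
If $|\xi|\le1/a$, then $|\operatorname{Im}s|\le1$. Otherwise $\operatorname{Re}s\ge L+1$. In both cases, $|G(s)|\le2\alpha^{-1}e^{-\operatorname{Re}s}$.

Shifting the Fourier inversion integral in the direction of $x$ gives $|r_\alpha(x)|\le3\alpha^{-1}e^{-a|x|}$. Since $|x|\ge d^{-1/2}\sum_i|x_i|$,
$$
\int_{|x|>R}|r_\alpha|\le3\alpha^{-1}e^{-aR/2}(4\sqrt d/a)^d.
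$$
For $L\le2d\log d$, this is at most $\alpha$ once $R\ge C(d\log d)^{3/2}$. ∎

### A.2 Proof of Theorem 3.4

By scaling, assume $h=1$. Put $t=\log N$, so that $L=\kappa t$. In this section, constants may depend on $\kappa,\varepsilon$ and $j$.

**Part (i).** For $N\le N_-$ we have $L\le2d\log d$. Propositions 3.2 and 3.3(a,c) give
$$
\mathbb E\|\hat u-p\|_1\ge\frac{e^{\Phi(t)}}{32}-C,\qquad \Phi(t)=\frac{d-2}4\log\Big(1+\frac{\kappa^2t^2}{\pi^2}\Big)-\frac t2.
$$
On $[\log2,e\pi/\kappa]$, we have $\Phi\ge cd$ for large $d$. On $[e\pi/\kappa,\log N_-]$, use the concave minorant
$$
\Phi_0(t)=\frac{d-2}2\log\frac{\kappa t}\pi-\frac t2.
$$
Its value at the left endpoint is $d/2-O(1)$. Since $\log N_-=(1+o(1))d\log d$, its value at the right endpoint is $\frac d2\log\frac1{1-\varepsilon}+o(d)$. Thus $\Phi\ge cd$ throughout. Finally, $\Phi_0(t)=\frac d2\log d-O(d)$ for $t\in[d,d+1]$.

**Part (ii).** For integers $j\ge1$, let $b_j=\|\gamma_j-r_\alpha*\gamma_j\|_1$. By (2), $b_j=\alpha\|r_\alpha*\gamma_{j-1}\|_1$. Hence $b_1=\alpha\Lambda(\alpha)$ and $b_j\le\alpha(1+b_{j-1})$ for $j\geq 2$, which gives
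$$
b_j\le\frac\alpha{1-\alpha}+\alpha^j\Lambda(\alpha).
$$
Bounding the pointwise variance gives $\mathbb E\|\hat u-\mathbb E\hat u\|_1\le N^{-1/2}\int(r_\alpha^2*\gamma_j)^{1/2}$. By Proposition 3.3(b), for $L\ge2$ and with an absolute constant $C$,
$$
\mathbb E\|\hat u-\gamma_j\|_1\le2\alpha+(\alpha^j+N^{-1/2})\,Cd^2L^2e^{\eta L}(q^2+2j/\eta)^{d/4}. \tag{5}
$$
Take $\eta=1/L$. Since $\alpha^j\le N^{-1/2}$ and $q^2+2jL\le(L/\pi+\pi j)^2$, the second term is at most
$$
Cd^2t^2(\kappa t/\pi+\pi j)^{d/2}e^{-t/2}.
$$
This decreases for $t>d+4$. At $t=\log N_+$, it equals $\exp(-\frac d2\log(1+\varepsilon)+o(d))$.

**Part (iii).** Changing one sample changes $S=\|\hat u\|_1$ by at most $2\Lambda(\alpha)/N$. The bounded differences inequality for variances gives $\operatorname{Var}S\le\Lambda(\alpha)^2/N$ (Boucheron et al., 2013, Corollary 3.2).

By Proposition 3.2 and Cantelli's inequality, with probability at least $1/65$,
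$$
S\ge\frac{\Lambda(\alpha)}{8\sqrt N}\ge\exp\Big(\frac\varepsilon2d\log d-O(d)\Big).
$$
The last bound follows by evaluating $\Phi_0$ at the endpoints of $[d,(1-\varepsilon)d\log d]$. Moreover, $\int\hat u_+\ge S/2$, since $\int\hat u>0$.

The ball $B=B(0,\sqrt{2jd})$ has $p$-mass $1-o(1)$ and volume at most $C^d$. From $G(s)\le e^{(L-s)/\log d}$ and $L\le d\log d$, we get
$$
\|\hat u\|_\infty\le(2\pi)^{-d}\int m_\alpha\le(C\log d)^{d/2}.
$$
On the event above, the clipped estimate therefore gives $B$ mass $o(1)$. ∎

### A.3 Proof of Theorem 3.5

Rescale so that $\ell=\gamma_1$ and $p=\gamma_j$, where $j=h^{-2}$.

**Upper bound.** In (5), take $L=d^{1/3}$, $j=\lceil d^{2/3}\log d\rceil$ and $\eta=1/2$. Then $\alpha^j\le d^{-d}$, and the error is at most
$$
o(1)+N^{-1/2}(Cd^{2/3}\log d)^{d/4}.
$$
Hence $N^*(d)\le d^{(1/3+o(1))d}$.

**Lower bound.** Suppose that $N\le d^d$ and $\mathbb E\|\hat u-p\|_1\le1/10$. Comparing total masses gives $\alpha\le1/9$, so $q\ge1.2$. Proposition 3.2 gives $\Lambda(\alpha)\le5\sqrt N$, and Jensen's inequality gives $\|r_\alpha*\gamma_j\|_1\le1.1$. Applying Proposition 3.3(a) to both bounds yields, for large $d$,
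$$
L\le CN^{1/d},\qquad jL\ge cd. \tag{6}
$$

It remains to bound $j$. Let $B_0=B(0,2\sqrt d)$ and $R=4\sqrt{d\log d}$, and let $Z$ have density $\gamma_1$. Integrating (2) over $B_0$ gives
$$
\frac34\le\int_{B_0}\ell\le(1+\alpha)\int_{B(0,R)}|r_\alpha|+\Lambda(\alpha)\Pr[|Z|\ge R/2].
$$
The last probability is at most $2^{d/2}d^{-d}$. Thus $\int_{B(0,R)}|r_\alpha|\ge1/2$ for large $d$.

Let $V_i=u_{y_i}$, with independent copies $V_i'$. Symmetrization and the inequality $\mathbb E|\sum_i\epsilon_ia_i|\ge\max_i|a_i|$ give
$$
\frac15\ge\frac1N\,\mathbb E\int\max_i|V_i-V_i'|.
$$
Put $\delta=\sup_x\int_{B(x,2R)}p$. With probability at least $1-N\delta$, a given sample is more than $2R$ from all the others. The balls of radius $R$ around such samples are disjoint. Also, $\mathbb E\int_{B(y_i,R)}|V_i'|\le\delta\Lambda(\alpha)$. Restricting the integral to these balls, we obtain
$$
\frac15\ge\frac12(1-N\delta)-5N\delta.
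$$
Hence $N\delta\ge1/20$. On the other hand,
$$
\delta\le(2\pi j)^{-d/2}|B(0,2R)|\le(C\log d/j)^{d/2}.
$$
It follows that $j\le CN^{2/d}\log d$. Together with (6), this gives $N\ge(cd/\log d)^{d/3}$.

**The KDE.** Use the kernel $\gamma_b$ for the target $\gamma_1$. Pinsker's inequality bounds the bias by $b\sqrt d$. By (4), the stochastic error is at most $N^{-1/2}(1+2/b)^{d/4}$. Take $b=1/(20\sqrt d)$. ∎

### A.4 Proof of the lower bounds in Theorem 3.6

Let $n=\lfloor d/2\rfloor-1\ge2$ and $Q(z)=z(z-1)\cdots(z-n+1)$.

**Lemma A.2 (Radial smoothness).** *Let $m=\tilde f$ be radial, with $f\in L_1(\mathbb R^d)$. Let $M(v)$ be the value of $m$ at $|\xi|=e^{v/2}$. Then $M\in C^n(\mathbb R)$ and $\|Q(\partial)M\|_\infty\le n!\,\|m\|_A$.*

*Proof.* Average over the sphere of radius $\sqrt\lambda$ in a subspace of dimension $2n+2$. If $x'$ is the projection of $x$ onto that subspace, then
$$
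M(\log\lambda)=\int f(x)\,\Omega(\sqrt\lambda\,|x'|)\,dx,\qquad\Omega(s)=n!\,(2/s)^nJ_n(s).
$$
With $s=\sqrt\lambda\,|x'|$, the power series of the Bessel functions gives
$$
\lambda^k\partial_\lambda^k\Omega(s)=(-1)^kn!\,(s/2)^{k-n}J_{n+k}(s).
$$
These functions are bounded for $k\le n$, so we may differentiate under the integral. Now use $|J_{2n}|\le1$ and $\lambda^n\partial_\lambda^n=Q(\partial_v)$. ∎

**Lemma A.3 (Derivative comparison).** *If $M\in C^n(\mathbb R)$, $\|M\|_\infty\le1$ and $\|M'\|_\infty\ge\omega>0$, then $\|Q(\partial)M\|_\infty\ge\omega^n/(4en)$.*

*Proof.* We may assume that $Q(\partial)M$ is bounded. Let $\beta$ be the triangular wave of period $4a$ with $\beta(t)=t$ on $[-a,a]$. The function $\beta(\cdot+a)$ has nonnegative Fourier coefficients summing to $a$. Thus $i\beta$ is the Fourier transform of a measure $\mu$ with $\|\mu\|=a$.

The function $K(t)=i(t-\beta(t))/Q(it)$ vanishes on $[-a,a]$. Since $|Q(it)|\ge|t|^n$ and $|Q'(it)/Q(it)|\le n/|t|$,
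$$
|K(t)|\le2|t|^{1-n},\qquad|K'(t)|\le2(n+1)|t|^{-n}.
$$
The Carlson–Beurling inequality $\|K\|_A^2\le\|K\|_2\|K'\|_2$ shows that $K=\tilde k$ with $\|k\|_1\le4a^{1-n}$.

The identity $it=i\beta(t)+K(t)Q(it)$ gives $M'=\mu*M+k*Q(\partial)M$, as one checks after convolving with a test function. Hence
$$
\omega\le a+4a^{1-n}\|Q(\partial)M\|_\infty.
$$
Choose $a=\omega n/(n+1)$. ∎

We now prove (3). We may assume $\bar\Lambda<\infty$, so that $\Lambda$ is bounded on $(0,\infty)$. Let $\varphi(v)\in[0,\infty]$ be the value of $-\log\tilde\ell$ at $|\xi|=e^{v/2}$. By Lemma A.2, $\varphi$ is $C^1$ wherever it is finite.

There are points $v_k$ such that $t_k=\varphi(v_k)$ is finite, $t_k\to\infty$ and $|\varphi'(v_k)|\ge D/2$. Otherwise, for some $T$, all the truncations $\min(\max(\varphi,T),T')$ would be $D/2$-Lipschitz. This would give $\varphi(v)\le Dv/2+O(1)$ as $v\to\infty$, contrary to the hypothesis on $\tilde\ell$.

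Set $\tau=n/\pi$ and define
$$
W_k(s)=e^{i\tau(s-t_k)-(s-t_k)^2/\pi^2},\qquad\nu_k(t)=\frac i{2\pi}\big(W_k(t+i\pi)-W_k(t-i\pi)\big).
$$
Then
$$
W_k(s)=\int\frac{\nu_k(t)}{1+e^{s-t}}\,dt.
$$
Indeed, both sides vanish at $s=+\infty$. Their derivatives have the same Fourier transform, because the logistic density has transform $\pi\omega/\sinh(\pi\omega)$ and $\tilde\nu_k(\omega)=-i\pi^{-1}\sinh(\pi\omega)\tilde W_k(\omega)$.

Substituting $s=-\log\tilde\ell$ gives $W_k(-\log\tilde\ell)=\int m_{e^{-t}}\,\nu_k(t)\,dt$. Since $|\nu_k(t)|\le\pi^{-1}e^{n+1}e^{-(t-t_k)^2/\pi^2}$,
$$
\limsup_k\|W_k(-\log\tilde\ell)\|_A\le5e^n\bar\Lambda.
$$
The function $M_k=W_k\circ\varphi$ satisfies $|M_k|\le1$ and $|M_k'(v_k)|\ge nD/(2\pi)$. Lemmas A.2 and A.3 therefore give
$$
5e^n\,n!\,\bar\Lambda\ge\frac1{4en}\Big(\frac{nD}{2\pi}\Big)^n.
$$
Using $n!\le e\,n^{n+1/2}e^{-n}$ proves (3). Integrability of $\tilde\ell$ always permits $D=d$, which gives the first bound of the theorem. ∎

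### A.5 Proof of the upper bounds in Theorems 3.6 and 3.7

Both kernels have the form $\tilde\ell=(1+\chi)^{-\sigma}$. For the Laplace kernel, $\chi=|\xi|^2$ and $\sigma=(d+1)/2$. For Theorem 3.7(ii), $\chi=\sum_i|\xi_i|$ and $\sigma=d+1$. In the latter case, $\tilde\ell$ is integrable and $\ell$ is a scale mixture of product Cauchy densities, so Assumption 1 holds.

Put $\lambda=\alpha^{1/\sigma}(1+\chi)$. Then
$$
m_\alpha=\frac1{1+\lambda}+G_0(\lambda),\qquad G_0(z)=\frac{z-z^\sigma}{(1+z)(1+z^\sigma)}.
$$
The first term equals $\int_0^\infty e^{-t}e^{-t\lambda}dt$, so its $A$-norm is at most one.

Take $\theta=(1-1/d)\pi/\sigma$ and $\theta'=(1-2/d)\pi/\sigma$. On $\Sigma$, we have $|1+z^\sigma|\ge(2/d)\max(1,|z|^\sigma)$. Hence $|G_0(z)|\le d\min(|z|,|z|^{-1})$, and Lemma A.1 gives
$$
\Lambda(\alpha)\le1+Cd^3\sup_{|\arg w|=\pi/2-\theta'}\|e^{-w\chi}\|_A.
$$
For the Laplace kernel, (4) shows that the supremum is $(\sin\theta')^{-d/2}\le C(d/2\pi)^{d/2}$.

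For the other kernel, $e^{-w|\xi_i|}$ is the Fourier transform of $w/(\pi(w^2+x^2))$. The supremum is therefore
$$
\Big(\frac1\pi\int_{\mathbb R}\frac{dx}{|x-e^{i\theta'}|\,|x+e^{i\theta'}|}\Big)^d\le(C\log d)^d.\qquad∎
$$

### A.6 Proof of Theorem 3.7(iii)

**Dimension one.** For the Laplace kernel, $m_\alpha=(1+\alpha+\alpha\xi^2)^{-1}$, so $r_\alpha\ge0$.

**Dimension two.** Let $\psi(s)=(1+s)(1+\log(1+s))^2$ and $\tilde\ell(\xi)=1/\psi(|\xi|^2)$. This function is integrable. It is also a Gaussian scale mixture, since $1/\psi(s)=\int_0^\infty te^{-t}(1+s)^{-1-t}dt$. Thus Assumption 1 holds.

For small $\alpha$, choose $S\ge1$ with $\alpha\psi(S)=1$. Put $\psi_S(s)=\psi(Ss)/\psi(S)$ and $M_S(\xi)=(1+\psi_S(|\xi|^2))^{-1}$. By dilation invariance, $\Lambda(\alpha)=\|M_S\|_A$. As $S\to\infty$, the function $\psi_S$ and its first two derivatives converge pointwise on $(0,\infty)$ to $s$, $1$ and $0$.

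Direct differentiation gives $0\le s\psi'\le3\psi$ and $0\le s\psi''\le2\psi'$. Consequently,
$$
|\Delta M_S|\le\frac{36\,\psi_S'}{(1+\psi_S)^2}\le108\min(1,|\xi|^{-2}).
$$
Also $M_S\le2\min(1,|\xi|^{-2})$, since $\psi_S(s)\ge s/2$ for $s\ge1$. On $\mathbb R^2$, the Cauchy–Schwarz inequality gives $\|M\|_A\le C(\|M\|_2+\|\Delta M\|_2)$. By dominated convergence, $M_S\to(1+|\xi|^2)^{-1}$ in $A$-norm. The limit is the transform of a probability density, so $\Lambda(\alpha)\to1$.

**Dimension at least three.** There are points $\xi_k$ with $0<\tilde\ell(\xi_k)\to0$ and $\tilde\ell(2\xi_k)\le\tilde\ell(\xi_k)/8$. If $\tilde\ell$ has bounded support, take points approaching its outermost boundary. Otherwise, the absence of such a sequence would imply $\tilde\ell(2\xi)\ge\tilde\ell(\xi)/8$ for all large $|\xi|$. The positive tails $I(R)=\int_{|\xi|>R}\tilde\ell$ would then satisfy $I(2R)\ge2^{d-3}I(R)$ for large $R$, contradicting $I(R)\to0$.

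Since $|1+4\cos t-\cos2t|\le4$, we have
$$
4\Lambda(\alpha)\ge m_\alpha(0)+4m_\alpha(\xi)-m_\alpha(2\xi).
$$
Taking $\xi=\xi_k$ and $\alpha=\tilde\ell(\xi_k)/16$ gives
$$
\bar\Lambda\ge\frac14\Big(1+\frac{64}{17}-\frac23\Big)>1.02.
$$
Hence the negative mass does not vanish. ∎
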